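# Policy Iteration Can Fail From Every Initial Stabilizer in Indefinite Stochastic Linear Quadratic Control Without Strict Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-time indefinite stochastic linear quadratic control, policy iteration (PI) reaches the optimum from any mean-square stabilizing gain, provided that the Riccati matrix inequality is strictly feasible. Non-strict feasibility already makes the optimal cost finite, but we show that it does not suffice for PI. We construct a problem with five states, three inputs and one Wiener process on which no initial stabilizer succeeds. From almost every stabilizer, all steps are well defined, all gains are stabilizing, and the value matrices decrease doubly exponentially fast to a non-optimal limit. From the remaining stabilizers, the iteration meets a singular matrix and stops. In this example the optimal cost is attained only on a hyperplane of initial states. A second example shows a wrong limit, from one explicit stabilizer, even when zero feedback is stabilizing and optimal. Along a sequence of strictly feasible perturbations of size $\varepsilon\to0$, that example needs $\Omega(\log(1/\varepsilon))$ iterations to reach a fixed accuracy.

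**Index Terms.** Policy iteration, indefinite stochastic control, initial stabilizer, Riccati equation, counterexample.

## I. Introduction

Policy iteration (PI) underlies many reinforcement learning methods for optimal control. For linear systems with quadratic costs, it is Newton's method for the Riccati equation, as developed by Kleinman [2] and, with multiplicative noise, by Wonham [3]. Started from a stabilizing gain, it produces stabilizing gains whose costs decrease to the optimum. Finding the first stabilizer is therefore usually regarded as the main obstacle.

Two lines of research are relevant here. The first constructs that stabilizer, by discounting [4], homotopy [5] or a finite-horizon bootstrap [6], with stochastic versions in [7], [8]. The second weakens the conditions on the cost. When the noise depends on the control, a stochastic linear quadratic (SLQ) problem can be well posed even with a negative control weight [9]. Damm and Hinrichsen [10] proved convergence of Newton's method when the Riccati inequality has a solution at which the effective control weight $R+D^\top PD$ is definite. Freiling and Hochhaus [11] treated singular effective weights under kernel conditions. Cao, Wang and Cao [1] join the two lines. Their Phase I seeks a stabilizer by translating the spectrum of a Lyapunov operator. Their Theorem 1 shows that Phase II, the indefinite PI, converges from any stabilizer if the Riccati inequality is strictly feasible.

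The control problem itself needs less. Well-posedness is governed by the non-strict inequality [12], and optimal feedbacks can exist when the effective weight is singular [13]. As we recall below, the stability and monotonicity arguments of [1] survive in this setting. It is natural to expect that convergence to the optimum survives too, at least for a well-chosen stabilizer. We show that it does not. The contributions are the following.

1) We give a problem with a feasible, but not strictly feasible, Riccati inequality on which PI fails from **every** initial stabilizer (Theorem 1). From almost every stabilizer it runs forever and converges rapidly to a wrong value. No choice of stabilizer in Phase I can therefore replace the feasibility assumption of [1].

2) We show that a wrong limit can also occur when an optimal stabilizing feedback exists, for one explicit initial gain. Perturbing this example gives a logarithmic iteration lower bound on a sequence of problems that satisfy the hypotheses of [1, Theorem 1] (Theorem 2).

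PI is known to stop at suboptimal policies in general dynamic programming, where Bellman's equation may have several solutions and the improvement step may have ties [14]. The failure found here is different. Each improvement has a unique minimizer, the optimum is taken over stabilizing controls only, and the limit does not even satisfy the Riccati inequality. It is closer in spirit to the failure of affine scaling in semidefinite programming [15]. We know of no earlier example of this behavior for Kleinman's iteration.

Section II states the problem and a sufficient condition for convergence. Sections III and IV present the two examples, Section V tabulates a run, and Section VI concludes. The proofs are in the Appendix.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For symmetric matrices, $X>0$ and $X\ge0$ mean positive definite and positive semidefinite. The spectral abscissa of an operator is $s(\cdot)$. A superscript $+$ marks a quantity after one PI step.

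## II. Problem formulation and preliminaries

### A. Problem formulation

We use the setting of [1]:
$$
dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,\qquad x(0)=x_0, \tag{1}
$$
$$
J(x_0,u)=\mathbb E\int_0^\infty (x^\top Qx+u^\top Ru)\,dt. \tag{2}
$$
Here $w$ is a scalar Wiener process and $Q,R$ are symmetric. A progressively measurable control is admissible if $\mathbb E\int_0^\infty(\|x\|^2+\|u\|^2)dt<\infty$ and $\mathbb E\|x(t)\|^2\to0$. Let $V(x_0)$ be the infimum of (2) over admissible controls.

For $u=-Kx$, put $A_K=A-BK$, $C_K=C-DK$ and
$$
\mathcal L_K(X)=A_KX+XA_K^\top+C_KXC_K^\top .
$$
The adjoint of this operator on symmetric matrices is $\mathcal L_K^*$. The stabilizers form the open set $\mathscr K_{\rm ms}=\{K:s(\mathcal L_K)<0\}$. Define
$$
G(P)=R+D^\top PD,\qquad L(P)=B^\top P+D^\top PC,
$$
$$
H(P)=\begin{bmatrix}A^\top P+PA+C^\top PC+Q&L(P)^\top\\ L(P)&G(P)\end{bmatrix}.
$$

**Assumption 1.** $\mathscr K_{\rm ms}\neq\varnothing$.

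**Assumption 2 (Strict feasibility).** $H(\widetilde P)>0$ for some symmetric $\widetilde P$.

**Assumption 3 (Feasibility).** $H(\widehat P)\ge0$ for some symmetric $\widehat P$.

If $(Q,R)$ satisfies Assumption 3, then $(Q+\varepsilon I,R+\varepsilon I)$ satisfies Assumption 2 for every $\varepsilon>0$. Thus Assumption 3 adds only boundary cases to Assumption 2.

Given $K^0\in\mathscr K_{\rm ms}$, PI computes
$$
\mathcal L_{K^k}^*(P^k)+Q+(K^k)^\top RK^k=0,\qquad K^{k+1}=G(P^k)^{-1}L(P^k). \tag{3}
$$
We call $P^k$ the value matrix of $K^k$.

**Definition 1.** The run from $K^0$ *breaks down* if some $G(P^k)$ is singular. Otherwise it is *infinite*.

Under Assumptions 1 and 2, every run is infinite and $x_0^\top P^kx_0\to V(x_0)$ [1, Theorem 1].

**Problem 1.** Under Assumptions 1 and 3, must an infinite run converge to the optimal value? Must this happen for at least one $K^0$?

### B. Preliminaries

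We use two standard facts; see [16] and [1, Lemmas 3 and 4].

- If $K\in\mathscr K_{\rm ms}$, then $\mathcal L_K^*$ is invertible, and $\mathcal L_K^*(X)\le0$ implies $X\ge0$.
- If $K\notin\mathscr K_{\rm ms}$, then $\mathcal L_K(X)=\mu X$ for some $\mu\ge0$ and some nonzero $X\ge0$.

Let $\chi=(x,u)$ and $\chi'=(x',u')$ be admissible pairs starting from $x_0$. For every symmetric $P$, Itô's formula for $x^\top Px'$ gives
$$
\mathbb E\int_0^\infty(x^\top Qx'+u^\top Ru')\,dt=x_0^\top Px_0+\mathbb E\int_0^\infty\chi^\top H(P)\chi'\,dt. \tag{4}
$$
In particular, Assumption 3 implies $V(x_0)\ge x_0^\top\widehat Px_0$.

**Lemma 1 (Stability and monotonicity).** Let Assumption 3 hold, and let $K\in\mathscr K_{\rm ms}$ have value matrix $P$. Then $P\ge\widehat P$ and $G(P)\ge0$. If $G(P)>0$, then $K^+\in\mathscr K_{\rm ms}$ and $P^+\le P$.

*Proof.* See Appendix A.

Every infinite run therefore has a limit $P^\infty$. The next result shows what must happen if this limit is wrong.

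**Proposition 1 (A sufficient condition for optimality).** Let Assumption 3 hold. If an infinite run satisfies
$$
\sum_{k\ge0}\frac1{1+\|BG(P^k)^{-1}B^\top\|}=\infty, \tag{5}
$$
then $x_0^\top P^\infty x_0=V(x_0)$ for every $x_0$.

*Proof.* See Appendix A.

**Remark 1.** If $\ker G(\widehat P)\subseteq\ker B$, then $B^\top B\le bG(\widehat P)\le bG(P^k)$ for some constant $b$, and (5) holds. This covers the definite case and is a kernel condition of the kind used in [11]. A wrong limit needs an input that acts on the drift while its effective weight tends to zero.

## III. Failure from every initial stabilizer

### A. The example and the main result

Let
$$
S=\begin{bmatrix}-\frac12&1\\-2&-\frac12\end{bmatrix},\qquad c=\begin{bmatrix}1\\1\end{bmatrix}.
$$
The eigenvalues of $S$ are $-\frac12\pm i\sqrt2$, and $S+S^\top=-cc^\top$. Hence
$$
\int_0^\infty e^{S^\top t}cc^\top e^{St}\,dt=I. \tag{6}
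$$
The state is $x=(v,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ and the input is $u=(u_1,u_2)\in\mathbb R\times\mathbb R^2$. Consider
$$
dv=u_1\,dt,\qquad dy=Sy\,dt+u_2\,dw,\qquad dz=Sz\,dt+\zeta\,dw,\qquad \zeta:=\begin{bmatrix}u_1\\ \frac12c^\top z\end{bmatrix}, \tag{7}
$$
with weights
$$
Q=\operatorname{diag}(1,2,1,6,3),\qquad R=-\operatorname{diag}(7,2,1). \tag{8}
$$
Put $P^*=\operatorname{diag}(0,2,1,7,4)$. Direct substitution gives
$$
H(P^*)=\operatorname{diag}(1,0,\dots,0),\qquad J(x_0,u)=x_0^\top P^*x_0+\mathbb E\int_0^\infty v^2\,dt. \tag{9}
$$

**Theorem 1 (No initial stabilizer succeeds).** Problem (7)–(8) satisfies Assumptions 1 and 3, and $V(x_0)=x_0^\top P^*x_0$. The infimum is attained exactly when $v(0)=0$, and then $u\equiv0$ is optimal. Moreover:

1) For Lebesgue-almost every $K^0\in\mathscr K_{\rm ms}$, the run is infinite. Every other run breaks down at some $P^k\ne P^*$.

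2) In every infinite run, all gains are stabilizing and $P^k$ decreases to a limit $P^\infty$ with
$$
x_0^\top P^\infty x_0>V(x_0)\qquad\text{for all }x_0=(0,y_0,0),\ y_0\neq0 .
$$

3) For every infinite run there is $\theta>0$ such that $\|P^k-P^\infty\|\le\exp(-\theta\,3^{k/3})$ for all large $k$.

*Proof.* See Appendix D.

**Remark 2.** The size of the final error depends on $K^0$, but it is never zero. By (9), the weights $Q=\operatorname{diag}(1,0,0,0,0)$ and $R=0$ produce the same gains, so the failure also occurs with a nonnegative running cost. Finally, $H(P^\infty)\ge0$ is impossible, because (4) would then give $P^\infty\le P^*$.

### B. An exact form of the iteration

Let $\mathbb A=\operatorname{span}\{I,S\}$, a commutative algebra isomorphic to the complex numbers.

**Definition 2.** A stabilizer of (7) is *structured* if its feedback has the form
$$
u_1=-\kappa v-c^\top(\kappa I+S)\xi,\qquad u_2=\Lambda\zeta,\qquad \xi:=My+M_zz, \tag{10}
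$$
with $\kappa>0$, $M,M_z\in\mathbb A$ and $\Lambda\in\mathbb R^{2\times2}$.

For a stabilizer with value matrix $P$, write $\Delta=P-P^*\ge0$. If it is structured, define $\alpha,\beta,\gamma$ by
$$
\Sigma:=\begin{bmatrix}0\\ \Lambda\\ I\end{bmatrix}^{\!\top}\!\Delta\begin{bmatrix}0\\ \Lambda\\ I\end{bmatrix}=\begin{bmatrix}\alpha&2\beta\\2\beta&4\gamma\end{bmatrix}\ge0 .
$$
This matrix gives the cost of the noise $\zeta$. Set
$$
\tau=\alpha\kappa^2,\qquad r=\frac{1+\tau}{2\kappa},\qquad T=(\kappa I-S)^{-1},\qquad N=S^\top+\kappa cc^\top T,\qquad E=M\Lambda+M_z .
$$
Let $W$ be the symmetric matrix defined by
$$
\xi^\top W\xi=\|\xi\|^2+\alpha\|S\xi\|^2+r(c^\top\xi)^2-2(c^\top\xi)\,c^\top T(I-\alpha\kappa S)\xi,\qquad \xi\in\mathbb R^2 .
$$

**Lemma 2 (Exact evaluation and improvement).**

1) If $K$ is any stabilizer with $G(P)>0$, then $K^+$ is structured.

2) For a structured stabilizer, with $\sigma=v+c^\top\xi$,
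$$
\begin{aligned}
x^\top\Delta x={}&r\sigma^2-2\sigma c^\top T\big[(I-\alpha\kappa S)\xi+\beta\kappa z\big]\\
&+\|\xi\|^2+\alpha\|S\xi\|^2-2\beta z^\top S\xi+\gamma\|z\|^2 .
\end{aligned} \tag{11}
$$
In particular $r=\Delta_{vv}$. Also $W>0$, and
$$
\Sigma=E^\top WE-\beta(E^\top N+N^\top E)+\gamma I. \tag{12}
$$

3) For a structured stabilizer, put $\Gamma=\gamma I-\beta^2N^\top W^{-1}N$ and $g=\Gamma_{11}$. Then $G(P)>0$ if and only if $\det M\ne0$ and $g>0$. In that case
$$
\|BG(P)^{-1}B^\top\|=1/g,\qquad \alpha^+\le g\le\alpha,\qquad \kappa^+=r/g, \tag{13}
$$
$$
\xi^+=U(\Omega\xi+Yz),\qquad E^+=U(\beta\,\Omega W^{-1}N+Y), \tag{14}
$$
where
$$
U=\kappa^+(\kappa^+I+S)^{-1},\qquad \Omega=\frac{\tau-1}{\tau+1}\,T(\kappa I+S),\qquad Y=\frac1r\Big(\tfrac12\Gamma_{12}I-\beta\kappa T\Big).
$$

*Proof.* See Appendix B.

**Remark 3 (The mechanism).** For large $\kappa$, the feedback drives $v$ onto the surface $v=-c^\top\xi$, whereas the optimal surface is $v=0$. By (14), one improvement multiplies the slope $M$ by approximately $(\tau-1)/(\tau+1)$. If the cost $\alpha$ of the input falls faster than $\kappa^2$ grows, this factor tends to $-1$. PI then replaces the surface by its mirror image, which has almost the same cost. The next lemma shows that (7) forces this behavior.

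### C. One step at high gain

**Lemma 3.** There are absolute constants $\delta_0\in(0,1)$ and $b\ge1$ with the following property. For every structured stabilizer with $r\le\delta_0$ and $\det M\ne0$, one has $G(P)>0$ if and only if $\gamma>0$. In that case
$$
\tau^+\le2(\beta/\gamma)^2,\qquad |\beta^+|\le b\,r\gamma^+,\qquad r^+\le2(1+\tau^+)\,\tau r. \tag{15}
$$
If in addition $\beta\neq0$ and $r^+\le\delta_0r$, then $\beta^+\ne0$.

*Proof.* See Appendix C.

## IV. Failure with an optimal feedback, and an iteration lower bound

In Theorem 1 the infimum is not attained when $v(0)\ne0$. The next example shows that the existence of an optimal feedback does not prevent a wrong limit. All states and inputs are now scalar. Let $x=(v,y,z)$ and
$$
\begin{aligned}
dv&=(-\tfrac12v+u_1)\,dt,\\
dy&=-\tfrac12y\,dt+(v+u_2)\,dw,\\
dz&=(-\tfrac12z+u_3)\,dt+u_1\,dw,
\end{aligned} \tag{16}
$$
with $Q=0$ and $R=\operatorname{diag}(\varepsilon,1,1)$, where $\varepsilon\ge0$. Let $K^0$ be the feedback
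$$
u_1=-100(v+2y),\qquad u_2=-v,\qquad u_3=-10^{-3}z. \tag{17}
$$

**Theorem 2.** For every $\varepsilon\ge0$, zero feedback is stabilizing and optimal for (16), and $V\equiv0$. The gain (17) is stabilizing and its run is infinite. Moreover:

1) If $\varepsilon=0$, then $P^k_{yy}\ge1$ for all $k$.

2) If $\varepsilon>0$, then Assumptions 1 and 2 hold. For every $\varepsilon$ in a certain positive sequence tending to zero, $\|P^0\|\le5$ and
$$
P^k_{yy}\ge1\qquad\text{for all }k\le\tfrac14\log_{10}(1/\varepsilon).
$$

*Proof.* See Appendix E.

**Remark 4.** In item 2), the plant, the initial gain, the optimal gain and the optimal value do not depend on $\varepsilon$, and the weights are bounded. No iteration bound for [1, Theorem 1] can therefore be expressed in these quantities and the accuracy alone. The delay comes from the slow recovery of Newton's method after an oversized step, a known effect for deterministic Riccati equations [17].

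## V. Numerical illustration

For $\varepsilon=0$, the run in Theorem 2 has $u_1=-\kappa_k(v+f_ky)$ and obeys the scalar recursion (24)–(25) of Appendix E. The table gives rounded values from that recursion. They are not used in the proofs.

| $k$ | $G(P^k)_{11}$ | $\kappa_k$ | $f_k$ | $P^k_{yy}$ |
|---|---|---|---|---|
| 0 | $1.0\times10^{-6}$ | $1.0\times10^{2}$ | $2.000$ | $3.941$ |
| 1 | $1.0\times10^{-12}$ | $5.0\times10^{3}$ | $-1.941$ | $2.833$ |
| 2 | $9.9\times10^{-25}$ | $7.5\times10^{7}$ | $1.940$ | $2.765$ |
| 3 | $9.8\times10^{-49}$ | $4.9\times10^{15}$ | $-1.940$ | $2.765$ |
| 4 | $9.7\times10^{-97}$ | $7.6\times10^{31}$ | $1.940$ | $2.765$ |

The optimal value of the last column is $0$. A stopping test based only on $\|P^{k+1}-P^k\|$ would accept the wrong value. The growth of the gains reveals the failure.

## VI. Conclusion

Strict feasibility cannot be weakened to feasibility in the convergence theorem for indefinite PI. Stability and monotonicity persist under the weaker assumption, but optimality can be lost for every initial stabilizer. A wrong limit is also possible when an optimal feedback exists, and nearby strictly feasible problems can then need arbitrarily many iterations. We leave open whether a problem with an optimal stabilizing feedback can make PI fail from almost every stabilizer.

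## Appendix

### A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** This is the argument of [1, Theorem 1], with $\widehat P$ in place of the stabilizing solution. Put
$$
\Phi(X,K):=\mathcal L_K^*(X)+Q+K^\top RK=\begin{bmatrix}I\\-K\end{bmatrix}^{\!\top}H(X)\begin{bmatrix}I\\-K\end{bmatrix}.
$$
Then $\mathcal L_K^*(P-\widehat P)=-\Phi(\widehat P,K)\le0$. Hence $P\ge\widehat P$ and $G(P)\ge G(\widehat P)\ge0$.

Suppose $G(P)>0$, and let $Z=(K-K^+)^\top G(P)(K-K^+)$. Completing the square gives $\Phi(P,K^+)=-Z$, so
$$
\mathcal L_{K^+}^*(P-\widehat P)\le-Z .
$$
If $K^+$ were not stabilizing, there would be a nonzero $X\ge0$ with $\mathcal L_{K^+}(X)=\mu X$ and $\mu\ge0$. Pairing the last inequality with $X$ gives $\operatorname{Tr}(XZ)=0$, so $(K-K^+)X=0$. Then $\mathcal L_K(X)=\mu X$, a contradiction. Finally,
$$
\mathcal L_{K^+}^*(P-P^+)=-Z, \tag{18}
$$
which gives $P^+\le P$. $\square$

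**Proof of Proposition 1.** Write $G_k=G(P^k)$ and $L_k=L(P^k)$, and let $Z_k$ be the matrix $Z$ at step $k$. The sequence $P^k$ is bounded, and
$$
Z_k=L_k^\top G_k^{-1}L_k-(A^\top P^k+P^kA+C^\top P^kC+Q).
$$
The matrices $H(\widehat P)+[C\ D]^\top(P^k-\widehat P)[C\ D]$ are bounded and positive semidefinite. Their lower blocks are $\widetilde L_k:=L_k-B^\top(P^k-\widehat P)$ and $G_k$. By the Schur complement, $\widetilde L_k^\top G_k^{-1}\widetilde L_k$ is bounded. Hence $\|Z_k\|=O(1+\|BG_k^{-1}B^\top\|)$, and (5) gives $\sum_k(1+\|Z_k\|)^{-1}=\infty$.

Fix an admissible pair $\chi=(x,u)$ from $x_0$, and put
$$
a=J(x_0,u)-x_0^\top\widehat Px_0\ge0,\qquad a_k=x_0^\top(P^k-\widehat P)x_0\ge0 .
$$
Let $\chi'=(x',-K^{k+1}x')$ be the closed-loop pair from $x_0$. Then $\chi^\top H(P^k)\chi'=-x^\top Z_kx'$. Comparing (4) for $P^k$ and for $\widehat P$ yields
$$
a_k=\mathbb E\int_0^\infty\chi^\top H(\widehat P)\chi'\,dt+\mathbb E\int_0^\infty x^\top Z_kx'\,dt .
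$$
By (18), $\mathbb E\int_0^\infty x'^\top Z_kx'\,dt=a_k-a_{k+1}$. The Cauchy–Schwarz inequality therefore gives
$$
a_k\le\sqrt{a\,a_{k+1}}+\Big(\|Z_k\|\,(a_k-a_{k+1})\,\mathbb E\int_0^\infty\|x\|^2dt\Big)^{1/2}.
$$
Since $\sum_k(a_k-a_{k+1})<\infty$, we have $\liminf_k\|Z_k\|(a_k-a_{k+1})=0$. Thus $a_\infty\le\sqrt{a\,a_\infty}$, which means $x_0^\top P^\infty x_0\le J(x_0,u)$. Taking the infimum over $u$ gives $x_0^\top P^\infty x_0\le V(x_0)$. The reverse inequality holds because every $K^k$ is stabilizing. $\square$

### B. Proof of Lemma 2

*Item 1).* By (9), $G(P)=D^\top\Delta D$ and $L(P)=L(\Delta)$. Up to the order of coordinates, $G(P)$ is the principal submatrix of $\Delta$ on $(y,z_1)$. The improved input minimizes
$$
2u_1(\Delta x)_v+\begin{bmatrix}0\\u_2\\ \zeta\end{bmatrix}^{\!\top}\!\Delta\begin{bmatrix}0\\u_2\\ \zeta\end{bmatrix}.
$$
Minimizing over $u_2$ gives $u_2=\Lambda^+\zeta$, with $\Lambda^+=-\Delta_{yy}^{-1}\Delta_{yz}$. The second term becomes $\zeta^\top\Gamma\zeta$, where for now $\Gamma$ denotes the Schur complement $\Delta_{zz}-\Delta_{zy}\Delta_{yy}^{-1}\Delta_{yz}$. Since $G(P)>0$, we have $\Gamma_{11}>0$, and
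$$
u_1=-\frac1{\Gamma_{11}}\Big[(\Delta x)_v+\tfrac12\Gamma_{12}\,c^\top z\Big]. \tag{19}
$$
By (9) and continuity of paths, $\Delta_{vv}>0$. Hence $\kappa^+=\Delta_{vv}/\Gamma_{11}>0$. The rows $c^\top$ and $c^\top S$ are independent, and $\kappa^+I+S$ is invertible in $\mathbb A$. So the part of (19) that depends on $(y,z)$ can be written uniquely as in (10). Stability follows from Lemma 1.

*Item 2).* For a structured stabilizer, the Lyapunov equation for $\Delta$ reads
$$
2x^\top\Delta A_Kx+v^2+\alpha u_1^2+2\beta u_1c^\top z+\gamma(c^\top z)^2=0 .
$$
The matrix $A_K$ is Hurwitz. Thus $x^\top\Delta x$ is the integral of the last four terms along $\dot x=A_Kx$. On this flow $\dot\xi=S\xi$, $\dot z=Sz$ and $\dot\sigma=-\kappa\sigma$. In terms of the initial values,
$$
v(t)=\sigma e^{-\kappa t}-c^\top e^{St}\xi,\qquad u_1(t)=-\kappa\sigma e^{-\kappa t}-c^\top e^{St}S\xi .
$$
Using (6) and $\int_0^\infty e^{-\kappa t}e^{St}dt=T$, we obtain
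$$
\begin{aligned}
\int_0^\infty v^2\,dt&=\frac{\sigma^2}{2\kappa}-2\sigma c^\top T\xi+\|\xi\|^2,\\
\int_0^\infty u_1^2\,dt&=\frac{\kappa\sigma^2}2+2\kappa\sigma c^\top TS\xi+\|S\xi\|^2,\\
\int_0^\infty u_1\,c^\top z(t)\,dt&=-\kappa\sigma c^\top Tz-z^\top S\xi,\\
\int_0^\infty (c^\top z(t))^2\,dt&=\|z\|^2 .
\end{aligned}
$$
This proves (11). At $v=0$ we have $\sigma=c^\top\xi$, and (11) becomes
$$
\xi^\top W\xi-2\beta\,\xi^\top Nz+\gamma\|z\|^2 . \tag{20}
$$
The first two integrals also show that
$$
\xi^\top W\xi\ge\int_0^\infty\big(c^\top\xi\,e^{-\kappa t}-c^\top e^{St}\xi\big)^2dt .
$$
The right side is positive for $\xi\ne0$, by (6) and because $S$ has no real eigenvalue. Hence $W>0$. At the state $(0,\Lambda\zeta,\zeta)$ we have $\xi=E\zeta$, so (20) gives (12).

*Item 3).* By (20), $\Delta_{yy}=M^\top WM$, which is positive definite exactly when $\det M\ne0$. In that case, minimizing (20) over $y$ is the same as minimizing over $\xi$. The minimizer is $\xi=\beta W^{-1}Nz$, so the Schur complement equals the stated matrix $\Gamma$. This proves the criterion for $G(P)>0$. It also gives $(G(P)^{-1})_{11}=1/g$ and $\kappa^+=r/g$.

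The matrix $\Lambda^+$ achieves this minimum, and $\Delta^+\le\Delta$. Hence $\Sigma^+\le\Gamma\le\Sigma$, which completes (13).

Next, $r\kappa-1=(\tau-1)/2$ and $\alpha\kappa-r=(\tau-1)/(2\kappa)$. Therefore
$$
rI-T(I-\alpha\kappa S)=T\big[(r\kappa-1)I+(\alpha\kappa-r)S\big]=r\Omega .
$$
Differentiating (11) in $v$ now gives $(\Delta x)_v=r(v+c^\top\Omega\xi)-\beta\kappa c^\top Tz$. Thus (19) reads
$$
u_1=-\kappa^+\big[v+c^\top(\Omega\xi+Yz)\big],
$$
which is the formula for $\xi^+$. At the state $(0,\Lambda^+\zeta,\zeta)$ we have $\xi=\beta W^{-1}N\zeta$ and $\xi^+=E^+\zeta$. This gives the formula for $E^+$. $\square$

### C. Proof of Lemma 3

All $O(\cdot)$ terms in this proof have absolute constants, uniformly in $\tau\ge0$, once $\delta_0$ is small.

The definition of $r$ gives $1/\kappa\le2r$, $\alpha\kappa\le2r$ and $\alpha\le r^2$. Together with $S^\top+cc^\top=-S$, these imply
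$$
\begin{gathered}
\kappa T=I+\frac{2r}{1+\tau}S+O(r^2),\qquad \Omega=\frac{\tau-1}{\tau+1}I+O(r),\\
W=I+O(r),\qquad N=-S+O(r).
\end{gathered} \tag{21}
$$
Since $\Sigma\ge0$, we have $\beta^2\le\alpha\gamma\le r^2\gamma$. Hence $g=\gamma(1+O(r^2))$, and Lemma 2 gives the criterion for $G(P)>0$.

Assume $\gamma>0$, and put $\eta=-\beta/r$. From $g\le\alpha\le r^2$ we get $\gamma=O(r^2)$, and then $\beta=O(r^2)$. Also $\Gamma_{12}=O(\beta^2)$. By Lemma 1, $r^+\le r$, so (21) applies to the new gain as well. In summary,
$$
\alpha,\beta,\gamma=O(r^2),\qquad \eta=O(r),\qquad Y=\eta\big(\kappa T+O(r^2)\big),\qquad U=I+O(r^+). \tag{22}
$$
Substitute (21) and (22) into (14). Because $\frac2{1+\tau}+\frac{\tau-1}{\tau+1}=1$,
$$
E^+=\eta\,U\big[\kappa T-r\Omega W^{-1}N+O(r^2)\big]=\eta\big[I+rS+O(r^2+r^+)\big].
$$
Now apply (12) to the new gain, using $W^+=I+O(r^+)$ and $N^+=O(1)$:
$$
\begin{bmatrix}\alpha^+&2\beta^+\\2\beta^+&4\gamma^+\end{bmatrix}
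=\eta^2\big[I-rcc^\top+O(r^2+r^+)\big]+O(r|\beta^+|)+\gamma^+I .
$$
Solving first the off-diagonal entry and then the diagonal entries gives
$$
\beta^+=\tfrac12\eta^2\big[-r+O(r^2+r^+)\big],\qquad \gamma^+=\tfrac13\eta^2(1+O(r)),\qquad \alpha^+=\tfrac43\eta^2(1+O(r)). \tag{23}
$$
Since $r^+\le r$, this proves the second inequality in (15). The first follows from
$$
\tau^+=\alpha^+r^2/g^2=\tfrac43(\beta/\gamma)^2(1+O(r)).
$$
For the third, use $r^+=(1+\tau^+)g/(2r)$ and $g\le\alpha=\tau/\kappa^2\le4\tau r^2$.

Finally, if $r^+\le\delta_0r$, the bracket in the formula for $\beta^+$ equals $-r(1+O(\delta_0))$. It is nonzero for small $\delta_0$, so $\beta\ne0$ implies $\beta^+\ne0$. $\square$

### D. Proof of Theorem 1

*Step 1: the optimal value.* Consider (10) with $M_z=0$, $\Lambda=0$ and any $\kappa>0$, $M\in\mathbb A$. Then $v$, $y$ and $u_1$ are deterministic and decay exponentially. Moreover,
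$$
\frac d{dt}\mathbb E(7z_1^2+4z_2^2)=-\mathbb E(6z_1^2+3z_2^2)+7u_1^2 .
$$
Hence all these gains are stabilizing, and Assumption 1 holds. Assumption 3 follows from (9).

With $M=0$, the cost is $x_0^\top P^*x_0+v(0)^2/(2\kappa)$. Letting $\kappa\to\infty$ gives $V(x_0)=x_0^\top P^*x_0$. If $v(0)=0$, this feedback produces $u\equiv0$ and is optimal. If $v(0)\ne0$, the integral in (9) is positive for every control. In particular, no value matrix equals $P^*$.

*Step 2: every infinite run reaches high gain.* Fix an infinite run. Lemma 1 gives stability and monotonicity. By Lemma 2, $K^k$ is structured for $k\ge1$, with $\det M_k\ne0$. The numbers $r_k$ decrease to some $r_\infty\ge0$. By (13),
$$
r_{k+1}=\frac1{2\kappa_{k+1}}+\frac{\alpha_{k+1}\kappa_{k+1}}2\le\frac{g_k}{2r_k}+\frac{r_k}2 .
$$
If $r_\infty>0$, then $\liminf_k g_k\ge r_\infty^2>0$, so (5) holds. Proposition 1 then gives $P^k\to P^*$ and hence $r_k\to0$, a contradiction. Thus $r_k\to0$.

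*Step 3: proof of items 2) and 3).* Lemma 3 applies for all large $k$. Its second and first inequalities give $\tau_{k+2}\le2b^2r_k^2$, so $\tau_k\to0$. Its third inequality then gives
$$
r_{k+3}\le4\tau_{k+2}\,r_{k+2}\le8b^2r_k^3
$$
for large $k$. Since $r_k\to0$, there is $\theta'>0$ such that
$$
e_k:=r_k+\tau_k\le\exp(-\theta'3^{k/3})\qquad\text{for all large }k .
$$
Let $X_k=[M_k\ \ M_{z,k}]$. By (14), (21) and (22),
$$
X_{k+1}=-(I+O(e_k))X_k+O(e_k),\qquad \det M_{k+1}=(1+O(e_k))\det M_k .
$$
Since $\sum_ke_k<\infty$, the matrices $X_k$ are bounded. The sequence $(-1)^kX_k$ converges to some $[M_\infty\ \ M_{z,\infty}]$, with error $O(\sum_{i\ge k}e_i)$. Every $\det M_k$ is nonzero, so the second relation gives $\det M_\infty\neq0$.

By (11), (21) and (22), $x^\top(P^k-P^*)x=\|\xi_k\|^2+O(r_k)\|x\|^2$. Therefore
$$
x^\top(P^\infty-P^*)x=\|M_\infty y+M_{z,\infty}z\|^2,\qquad \|P^k-P^\infty\|=O\Big(\sum_{i\ge k}e_i\Big).
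$$
This proves item 2), and item 3) for any $\theta\in(0,\theta')$.

*Step 4: one infinite run exists.* Let $\delta=\min\{\delta_0/4,\,1/b\}$. Let $\mathcal T$ be the set of structured stabilizers with
$$
\det M\ne0,\qquad r\le\delta^2,\qquad \tau\le\delta,\qquad 0<|\beta|\le\delta\gamma .
$$
For a gain in $\mathcal T$, Lemma 3 gives $G(P)>0$ and, in this order,
$$
\tau^+\le2\delta^2\le\delta,\qquad r^+\le4\delta r\le\delta_0r,\qquad 0<|\beta^+|\le b\delta^2\gamma^+\le\delta\gamma^+ .
$$
Also $M^+=U\Omega M$ is invertible, because $\tau\ne1$. Thus PI maps $\mathcal T$ into itself.

To see that $\mathcal T$ is nonempty, take $\kappa=\delta^{-2}$, $M=I$, $M_z=0$ and $\Lambda=a\Lambda_0$. By Step 1 and openness, this gain is stabilizing for small $a$. At $a=0$, equation (12) reads $\Sigma=\gamma I$. Since $\Sigma_{22}=4\gamma$, this forces $\Sigma=0$.

As $a\to0$, continuity gives $\tau\to0$, $r\to\delta^2/2$ and $W\to W_0$, where $W_0>0$ does not depend on $\Lambda_0$. Choose $\Lambda_0$ so that
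$$
\Lambda_0^\top W_0\Lambda_0=\begin{bmatrix}1&\delta/3\\ \delta/3&1\end{bmatrix}.
$$
Then (12) gives $2\beta/a^2\to\delta/3$ and $3\gamma/a^2\to1$. Hence $\beta/\gamma\to\delta/2$, and the gain lies in $\mathcal T$ for small $a>0$. Call it $\bar K$.

*Step 5: proof of item 1).* Regard the entries of $K^0$ as indeterminates. Suppose that $K^k$ is a rational function of $K^0$ that is defined at $\bar K$. The run from $\bar K$ is infinite, so $\det\mathcal L^*_{K^k}$ is nonzero there. Hence $P^k$ is rational and defined at $\bar K$. Likewise $\det G(P^k)$ is nonzero at $\bar K$, so $K^{k+1}$ is rational and defined there.

By induction, there are nonzero polynomials $\pi_k$ such that $\pi_k(K^0)\ne0$ makes all these determinants nonzero up to step $k$. A stabilizer whose run breaks down thus lies in $\bigcup_k\{\pi_k=0\}$, a null set. By Step 1, its last value matrix differs from $P^*$. $\square$

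### E. Proof of Theorem 2

*Step 1: basic properties.* Under zero feedback, $v$ and $z$ are deterministic and decay, and $y$ has a stable drift and exponentially decaying noise. Under (17), the same holds with the roles of $y$ and $z$ exchanged. Both gains are therefore stabilizing. The cost is nonnegative, so $V\equiv0$, and Assumption 3 holds with $\widehat P=0$.

For $\varepsilon>0$, let $X$ solve $\mathcal L_0^*(X)=-I$. The upper left block of $H(-aX)$ is $aI$, and its Schur complement is $R-O(a)$. So Assumption 2 holds with $\widetilde P=-aX$ for small $a>0$.

*Step 2: the recursion.* Consider a stabilizer of the form
$$
u_1=-\kappa(v+fy),\qquad u_2=-\mu v,\qquad u_3=-\nu z,\qquad \kappa,\nu>0 .
$$
The operator $\mathcal L_K^*$ preserves the matrices that are block diagonal with respect to $(v,y)$ and $z$. Hence $P$ has this form. Put
$$
p=P_{yy},\quad h=P_{zz},\quad g=\varepsilon+h,\quad \lambda=\mu^2+(1-\mu)^2p,\quad \tau=g\kappa^2,\quad \sigma=v+fy .
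$$
The $(v,y)$ block of $P$ is obtained by integrating $\lambda v^2+\tau\sigma^2$ along $\dot y=-\frac12y$, $\dot\sigma=-(\frac12+\kappa)\sigma$. The result is
$$
\lambda f^2y^2-\frac{2\lambda f}{1+\kappa}\,y\sigma+r\sigma^2 ,
$$
where $r=P_{vv}$. Together with the $z$ block, this gives
$$
r=\frac{\lambda+\tau}{1+2\kappa},\qquad p=f^2\Big(\lambda\,\frac{\kappa-1}{\kappa+1}+r\Big),\qquad h=\frac{\nu^2}{1+2\nu}. \tag{24}
$$
Thus $r>0$ and $G(P)=\operatorname{diag}(g,1+p,1)>0$. The improved gain has the same form, with
$$
\kappa^+=\frac rg,\quad \mu^+=\frac p{1+p},\quad \nu^+=h,\quad f^+=(1-\omega)f,\quad \omega:=\frac{1+2\kappa}{1+\kappa}\cdot\frac\lambda{\lambda+\tau}. \tag{25}
$$
By Lemma 1, the run from (17) is infinite. We record three facts about it.

(a) One has $\lambda_k\le1$. Indeed $\lambda_0=1$, and $p_{k+1}\le p_k$ gives $\lambda_{k+1}\le p_k/(1+p_k)$.

(b) If $\kappa_k\ge100$ and $|f_k|\ge3/2$, then $p_k\ge1$ and $\lambda_k\ge1/2$. Indeed $p_k>0$ by (24), and minimizing over $\mu$ shows that $\lambda_k\ge p_k/(1+p_k)$. Then (24) gives $1+p_k\ge\frac{99}{101}f_k^2>2$.

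(c) The sequence $h_k$ does not depend on $\varepsilon$. It satisfies $h_0=10^{-6}/1.002$ and $h_k^2/2\le h_{k+1}\le h_k^2$.

*Step 3: the alternating phase.* Take $\varepsilon=h_j$ with $j\ge4$, or take $\varepsilon=0$ and $j=\infty$. We claim that for all $k\le j$,
$$
\kappa_k\ge10^{k+2},\qquad \tau_k\le10^{-k-2},\qquad |f_k|\ge2\prod_{i<k}(1-5\cdot10^{-i-2})\ge\frac{17}9 . \tag{26}
$$
This holds at $k=0$, since $g_0\le10^{-6}$. Suppose it holds at $k$. By (a) and (b), $\lambda_k\in[\frac12,1]$, and so
$$
\omega_k-1\ge1-\frac1{\kappa_k}-4\tau_k\ge1-5\cdot10^{-k-2},\qquad r_k\le\frac1{\kappa_k},\qquad \kappa_{k+1}=\frac{r_k\kappa_k^2}{\tau_k}\ge\frac{\kappa_k}{5\tau_k}.
$$
These give the bounds on $f_{k+1}$ and $\kappa_{k+1}$, also when $k=j$. If $k<j$, then $g_{k+1}\le2h_{k+1}\le2g_k^2$. Hence
$$
\tau_{k+1}=g_{k+1}r_k^2/g_k^2\le2r_k^2\le10^{-k-3}. \tag{27}
$$
This proves (26). For $\varepsilon=0$, fact (b) now gives item 1). In all these cases (24) gives $\|P^0\|\le r_0+p_0+h_0\le5$.

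*Step 4: the slow phase.* Let $\varepsilon=h_j$ with $j\ge4$. Since $r_{j-1}\le r_{j-2}$ and $r_{j-1}\le1/\kappa_{j-1}=g_{j-2}/r_{j-2}$, we have $r_{j-1}^2\le g_{j-2}\le2h_{j-2}$. By (c), $h_{j-2}\le2\varepsilon^{1/4}$. So (27) gives $\tau_j\le8\varepsilon^{1/4}$.

For $k\ge j$ we have $g_{k+1}\ge\varepsilon\ge g_k/2$. Whenever $\kappa_k\ge100$, it follows that
$$
\tau_{k+1}\ge\frac{r_k^2}{2g_k}\ge\frac{(\lambda_k+\tau_k)^2}{10\,\tau_k}. \tag{28}
$$
Let $\ell=\lfloor\frac14\log_{10}(1/\varepsilon)\rfloor-4$, which is positive. At $k=j$, (28) gives $\tau_{j+1}\ge1/(40\tau_j)\ge10^{\ell+1}$. Afterwards it gives $\tau_{k+1}\ge\tau_k/10$ as long as $\tau_k\ge100$, because then $\kappa_k=\sqrt{\tau_k/g_k}\ge100$. Hence
$$
\tau_{j+i}\ge10^{\ell+2-i},\qquad \kappa_{j+i}\ge100,\qquad 1\le i\le\ell .
$$
By (a), $0\le\omega_k\le2/\tau_k$, so $\sum_{i=1}^\ell\omega_{j+i}\le1/45$. Thus $|f_k|\ge\frac{17}9\cdot\frac{44}{45}>\frac32$ for all $k\le j+\ell$, and (b) gives $p_k\ge1$ for these $k$. Since $j+\ell\ge\lfloor\frac14\log_{10}(1/\varepsilon)\rfloor$, item 2) follows. $\square$
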